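# Basins of Attraction in Iterated Overparameterized Sigmoid Autoencoders: From Nearest-Neighbor Recall to Needles

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Pehlevan (2020) showed that an infinitely wide two-layer sigmoid autoencoder stores its training examples as attractors when their norm is large. We ask which inputs these attractors attract. At large norm, we reduce the iteration to an explicit map of the real line with one parameter for each example, given by a leave-one-out prediction. Below a critical value of this parameter, the basin of attraction contains a cone of fixed aperture. Above it, the basin is a needle whose aperture vanishes. The Jacobian has the same limit in both cases. For $n$ random examples of norm $r\gg\sqrt d$ in dimension $d$, with $1\ll n=O(d)$, the boundary between the two cases is a half-ellipse in the $(n,r)$ plane. When $n\ll d$, the network changes at $r\approx1.61\sqrt{nd}$ from a nearest-neighbor decoder into one that corrects no fixed angular error. At much larger norms, a single spurious attractor captures almost every input.

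## 1 Introduction

An associative memory must hold its patterns as stable states, and it must reach them from corrupted cues (Hopfield, 1982). Radhakrishnan et al. (2019) found that overparameterized autoencoders can do both when the trained map is iterated. Jiang and Pehlevan (2020) explained the first property for sigmoid networks in the Neural Tangent Kernel (NTK) limit. They argued that stability can fail at small input norm, and that at large norm the Jacobian at each example has norm asymptotically at most $1/2$. In their experiments the basins of attraction also grew with the norm, which suggests that a larger norm always gives a better memory.

We study the second property in the same model and find that this suggestion is false. At large norm, one pass through the network sends a corrupted example to a point much closer to the origin. To be recalled, the state must grow back along the ray through the example. The other examples push it off this ray, and growth is possible only if that push is small enough.

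The main results are as follows:

- We reduce the iteration, uniformly over all inputs, to a **one-dimensional map** for each example.
- For any well-separated, well-conditioned training set, we give a sharp criterion for a basin to contain a **cone** or to be a **needle**, and we find the limiting shape of the needle.
- For random examples, we locate a **second transition** in the input norm. Beyond it, the tolerated noise level decreases as the norm increases.
- With few examples relative to the dimension, the network performs **nearest-neighbor decoding** all the way up to the transition. Far above the transition, almost every input converges to one **spurious attractor** near a multiple of the sample mean.

Every training example is an attractor in all of these regimes, with limiting Jacobian eigenvalues $1/2,0,\dots,0$. These eigenvalues therefore cannot show whether the network works as a memory.

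## 2 Related Work

**Autoencoders as Associative Memories:** The closest work is Jiang and Pehlevan (2020). The model, the nearly diagonal kernel matrix at large norm, and the constant $1/2$ are theirs. They derive the last two for an erf approximation of the sigmoid, and they study basins only by simulation. Radhakrishnan et al. (2019) observed spurious attractors in some networks and none in others, as well as basins that are not Voronoi cells. Rigorous results on basins concern other models, such as narrow networks (Beise and Dias Da Cruz, 2020) and untrained ReLU autoencoders (Berlyand et al., 2026). We know of no earlier determination of the basins of a trained NTK sigmoid autoencoder.

**Stability and Recall in Hopfield Networks:** The idea that crosstalk between patterns limits recall is classical (Amit et al., 1985). Kanter and Sompolinsky (1987) found that, under the pseudo-inverse rule with self-couplings, patterns can remain fixed points after losing their basins. The softmax networks of Ramsauer et al. (2021) have an attractor near the mean pattern when the patterns are small or poorly separated. Here such an attractor appears for large, well-separated patterns.

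**Mathematical Tools:** We use the representation of the logistic law as a Gaussian scale mixture (Andrews and Mallows, 1974) and the arcsine kernel (Williams, 1997). We also use the leave-one-out formula for interpolation (Rippa, 1999), Gaussian conditioning along an iteration (Bolthausen, 2014), and the convexity theorem of Busemann (1949) in the log-concave form of Ball (1988). Standard concentration and chaining bounds can be found in Vershynin (2018).

## 3 Preliminaries

### 3.1 Neural Networks

The network is
$$f(x)=N^{-1/2}W^{(1)}\sigma\big(d^{-1/2}W^{(0)}x\big),\qquad \sigma(s)=\frac1{1+e^{-s}},$$
with independent standard Gaussian initial weights. It is trained by gradient flow on $\sum_i|f(x_i)-x_i|^2$.

**Inputs:** The examples are $x_i=ru_i$, where the unit vectors $u_i\in\mathbb R^d$ are the $n$ columns of a matrix $U$. We call them *$B$-regular*, for $B\ge1$, if $\|U\|\le B$ and $|u_i\cdot u_j|\le1-1/B$ for $i\ne j$. Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Every fixed set without parallel examples is $B$-regular for some $B$.

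**Rescaling:** We measure inputs and outputs in units of $\sqrt d$. Thus $z=x/\sqrt d$, $R=r/\sqrt d$, $z_i=Ru_i$ and $Z=RU$.

### 3.2 Neural Tangent Kernel

For $g\sim\mathcal N(0,I_d)$, let
$$\Sigma(z,z')=\mathbb E[\sigma(g\cdot z)\sigma(g\cdot z')],\qquad \Theta(z,z')=\Sigma(z,z')+(z\cdot z')\,\mathbb E[\sigma'(g\cdot z)\sigma'(g\cdot z')].$$
As $N\to\infty$, the trained network is (Jacot et al., 2018)
$$F(z)=F_0(z)+(Z-F_0(Z))K^{-1}k(z),\tag{1}$$
where $K_{ij}=\Theta(z_i,z_j)$ and $k_i(z)=\Theta(z_i,z)$. The coordinates of the initial function $F_0$ are independent centered smooth Gaussian processes with covariance $\Sigma/d$. All of our results concern (1), with the exact sigmoid and with $F_0$ retained.

### 3.3 Iterative Maps, Basins and Crosstalk

The *basin* of example $i$ is $\mathcal B_i=\{z:F^k(z)\to z_i\}$. We measure the similarity of $z$ to this example by
$$\tau_i(z)=\frac{\Theta(z_i,z)-1/4}{\Theta(z_i,z_i)-1/4}.$$

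**Definition 1.** Let $F^{(i)}$ be the network (1) trained from the same $F_0$ without example $i$, and let $p_i=F^{(i)}(z_i)$. The *crosstalk* $b_i$ is the distance from $p_i$ to the line $\mathbb Ru_i$.

## 4 Theoretical Results

We first reduce the iteration to one dimension. We then treat arbitrary regular examples, followed by random examples.

### 4.1 A One-Dimensional Map at Large Input Norm

Let $V=\sum_{k\ge1}2E_k/k^2$, where the $E_k$ are independent standard exponential variables, and let $V'$ be an independent copy. If $g_0\sim\mathcal N(0,1)$ is independent of $V$, then $\sqrt Vg_0$ has characteristic function $\pi s/\sinh\pi s$. Its distribution function is therefore $\sigma$. Define
$$P(t,s)=\mathbb E\,(V+t^2V'+s^2)^{-1/2},\qquad T(t,s)=\frac{t\,P(t,s)}{P(1,0)}.$$
The function $T(t,s)$ will be the limit of $\tau_i(tz_i+w)$ for $w\perp u_i$ with $|w|=s$. The one-dimensional map is
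$$\psi_b(t)=T\big(t,\;b|1-t|\big)\quad(t>0),\qquad\psi_b(t)=0\quad(t\le0).$$
The *critical crosstalk* $b_*$ is the positive solution of
$$\mathbb E\,\sigma'(b_*g_0)=\int_{\mathbb R}\sigma'(s)^2\,ds=\frac16.\tag{2}$$
Quadrature gives $b_*\approx1.69$. No proof uses a decimal value.

**Lemma 1.** *We have $4/3\le b_*^2\le\pi^2/3$. There is a continuous function $b\mapsto t_b\in[0,1)$, equal to zero for $b\le b_*$ and strictly increasing to $1$ for $b>b_*$, with the following properties. The map $\psi_b$ is strictly increasing on $[0,1]$ and fixes $t_b$ and $1$. It satisfies $\psi_b(t)<t$ on $(0,t_b)$. If $\psi_b(t)>t_b$, then $\psi_b^k(t)\to1$.*

**Proposition 1.** *Fix $B$ and $\varepsilon\in(0,1/2)$. For $B$-regular examples and large $R$, with probability at least $1-\varepsilon^d$,*
$$\max\{\tau_i(F(z)),0\}=\psi_{b_i}(\tau_i(z))+O(R^{-1/8})\qquad\text{for all $i$ and all }z\in\mathbb R^d.$$
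*The constants depend only on $B$ and $\varepsilon$.*

*Proof.* See Appendix A for both statements.

The reason is that an input of similarity $t$ is sent close to $tz_i+(1-t)p_i$, which lies at distance $b_i|1-t|$ from the axis. At $t=1$ this displacement vanishes, and $\psi_b'(1)=1/2$ for every $b$. Near $t=0$ the slope is $6\,\mathbb E\sigma'(bg_0)$, which exceeds one exactly when $b<b_*$.

### 4.2 Training with Arbitrary Examples: Cones and Needles

**Theorem 1.** *Fix $B$ and $\varepsilon\in(0,1/2)$. There are $R_0,\delta,C>0$, depending only on $B$ and $\varepsilon$, such that for any $d$, any $B$-regular examples and any $R\ge R_0$, the following hold for all $i$ with probability at least $1-\varepsilon^d$.*

*(a) $\|DF(z_i)-\frac12u_iu_i^T\|\le\varepsilon$. In particular, $z_i$ is an attractor.*

*(b) If $b_i\le b_*-\varepsilon$ and $|p_i|\le B$, then $\mathcal B_i$ contains the truncated cone $\{|z|\ge1/\delta,\ \angle(z,u_i)\le\delta\}$.*

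*(c) If $b_i\ge b_*+\varepsilon$, then $\mathcal B_i\subset\{\angle(z,u_i)\le C/R\}$. Moreover, for $z=tz_i+w$ with $w\perp u_i$,*
$$\psi_{b_i}(T(t,|w|))\ge t_{b_i}+\varepsilon\ \Longrightarrow\ z\in\mathcal B_i\ \Longrightarrow\ \psi_{b_i}(T(t,|w|))\ge t_{b_i}-\varepsilon.$$

*Proof.* See Appendix B.

In the original units, case (b) corrects every perturbation of size up to a fixed fraction of $r$. In case (c), the largest ball around $x_i$ inside the basin has radius $O(\sqrt d)$, however large $r$ is. Case (c) is a global statement: no orbit that starts outside the needle converges to the example.

### 4.3 Training with Random Examples: A Second Transition

For the rest of Section 4, the $u_i$ are independent and uniform on the sphere, and
$$d\to\infty,\qquad n=O(d),\qquad r/\sqrt d\to\infty.$$
"With high probability" means with probability tending to one.

**Theorem 2.** *Suppose that $n\to\infty$ and*
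$$\frac14+\frac{72}\pi\,\frac nd+\frac{r^2}{nd}\ \longrightarrow\ b^2\in[1/4,\infty].\tag{3}$$
*Then $b_i\to b$ in probability, uniformly in $i$. With high probability all examples are attractors, and the following hold.*

*(a) If $b<b_*$, every basin contains a truncated cone of fixed aperture.*

*(b) If $b>b_*$, every basin lies in a cone of aperture $O(\sqrt d/r)$.*

*(c) If $b_*<b<\infty$, define $s_b$ by $T(1,s_b)=t_b$. For fixed $i$ and $s>0$, and independent $g\sim\mathcal N(0,I_d)$, the cue $x_i+sg$ converges to $x_i$ if $s<s_b$ and does not if $s>s_b$. As $b$ increases, $s_b$ decreases from $\infty$ to $0$.*

*If instead $n$ is fixed, then $b_i^2\to\frac12+\frac{9\pi}2(n-1)$. The basin contains a cone for $n=1$, and all basins are needles for $n\ge2$.*

*Proof.* See Appendix C.

The first term of (3) comes from the initial function, and the second from the overlaps between examples. The third is the squared norm of the rescaled sample mean. It appears because the sigmoid is not centered, so its kernel has a constant part.

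The condition $b<b_*$ describes the half-ellipse
$$r^2<\frac{72}\pi\,n\,(\alpha_*d-n),\qquad\alpha_*=\frac\pi{72}\Big(b_*^2-\frac14\Big)\approx0.113.\tag{4}$$

### 4.4 Below the Transition: Nearest-Neighbor Decoding

When $n\ll d$, recall extends far beyond the cone of Theorem 1.

**Theorem 3.** *Suppose that $n/d\to0$ and $r^2/(nd)\to\nu<b_*^2-1/4$. Fix $\varepsilon>0$. Let the unit vector $v$ and the index $i$ depend on the examples in any way, but not on $F_0$. With high probability,*
$$u_i\cdot v\ge\max_{j\ne i}|u_j\cdot v|+\varepsilon\quad\Longrightarrow\quad Rv\in\mathcal B_i.$$

*Proof.* See Appendix D.

Thus a cue that is closer to $x_i$ than to every other $\pm x_j$, with any fixed margin, is decoded correctly up to $r=\sqrt{(b_*^2-1/4)nd}\approx1.61\sqrt{nd}$. Above this norm, by Theorem 2, no cue at a fixed positive angle from $x_i$ converges to it.

### 4.5 Beyond the Transition: A Spurious Attractor

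Let $\bar z=\frac1n\sum_iz_i$ be the sample mean.

**Theorem 4.** *Suppose that $n\to\infty$ and $r^2/(nd)\to\infty$. Fix $\varepsilon>0$. With high probability, $F$ has an attracting fixed point $z^*$ that is not an example and satisfies*
$$z^*=\frac{n}{n+4\kappa R}\,\bar z+o(|z^*|),\qquad\kappa=\frac1{6\sqrt{2\pi}}.$$
*It attracts every $z$ with $\min_j|\tau_j(z)-1|\ge\varepsilon$. It also attracts every $z$ with $|z|=R$ and $\min_j|z-z_j|\ge\varepsilon$.*

*Proof.* See Appendix E.

## 5 Predictions for Simulations

We report no simulations, but the results give testable predictions. At a fixed load $n/d<\alpha_*$, the tolerated noise should first grow with $r$, then collapse at the boundary (4), and then keep decreasing. The largest norm in (4) is about $0.27d$.

The proofs also apply to the approximation $\frac12+\frac12\mathrm{erf}(s/2)$ used by Jiang and Pehlevan, which corresponds to $V\equiv2$ and $\kappa=1/(4\pi)$. In that case
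$$T(t,s)=\frac{2t}{\sqrt{2+2t^2+s^2}},\qquad b_*=\sqrt2,\qquad t_b=\frac{b^2-2}{b^2+2},\qquad s_b=\frac{4\sqrt2\,b}{b^2-2}\quad(b>b_*).$$
The limiting needles are bounded by hyperboloids, and the half-ellipse is $16n^2+r^2<\frac74nd$. Because the width tends to infinity first, a test should iterate (1) directly.

## 6 Conclusion

A large input norm makes the examples of a wide sigmoid autoencoder stable, but too large a norm prevents their recall. The outcome is decided by the leave-one-out crosstalk, which the limiting Jacobian does not register. Our results leave open the critical case $b=b_*$, bounded $r/\sqrt d$, loads $n\gg d$, deeper networks and finite widths.

## A Proofs for Sec 4.1

Throughout, $R$ is large, and the positive constants $c,C$ do not depend on $d$, $n$ or $R$. Errors in vectors and matrices are measured in the Euclidean and operator norms.

Regularity gives $n\le B^2d$. Call $i$ *nearest* to $z$ if it maximizes $|u_i\cdot z|$. Since $(u_i\cdot z)^2+(u_j\cdot z)^2\le(2-1/B)|z|^2$, we then have
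$$(u_j\cdot z)^2\le\big(1-\tfrac1{2B}\big)|z|^2\qquad(j\ne i).\tag{5}$$

All positive and negative moments of $V$ are finite. Indeed, $V$ has an exponential moment, and it dominates a multiple of a Gamma$(k)$ variable for every $k$.

Let $\xi,\xi'$ be independent logistic variables, independent of $g_0$. Then $P(t,s)/\sqrt{2\pi}$ is the density of $\xi+t\xi'+sg_0$ at zero. Hence (2) has a unique positive solution, and
$$P(0,b_*)=P(1,0)=2\pi\kappa,\qquad\kappa=\frac1{6\sqrt{2\pi}}.$$
The function $T$ is odd and increasing in $t$, and strictly decreasing in $s$ for $t>0$. Also $|T|\le P(0,0)/P(1,0)=3/2$. The partial derivatives of $t(V+t^2V'+s^2)^{-1/2}$ are bounded by $V^{-1/2}$ and $(VV')^{-1/2}$, so $T$ is Lipschitz. Finally, with Jensen's inequality for the lower bound,
$$\frac{ct}{1+t+s}\le T(t,s)\le\frac{Ct}{1+s}\qquad(t,s\ge0).\tag{6}$$

### A.1 Useful Lemmas

Put $h_j(z)=\Theta(z_j,z)-1/4$, $h=(h_j)_{j\le n}$, $H=K-\frac14\mathbf1\mathbf1^T$ and $\gamma=h_i(z_i)$, so that $\tau_i=h_i/\gamma$. Let $\hat z=(z,1)/\sqrt{1+|z|^2}\in\mathbb R^{d+1}$.

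**Lemma 2.** *(i) For $z=au_i+w$ with $w\perp u_i$, the number $h_i(z)$ has the sign of $a$, and*
$$|h_i(z)|\le\frac{C|a|}{1+|w|},\qquad h_i(z)=\kappa R\,T(a/R,|w|)+O(1).$$
*Hence $\gamma=\kappa R+O(1)$, $\tau_i(tz_i+w)=T(t,|w|)+O(1/R)$ and $|\tau_i|\le2$. On $\{|t-1|\le\frac12,\ |w|\le1\}$, the gradient of $\tau_i(tz_i+w)$ in $(t,w)$ converges uniformly to that of $T(t,|w|)$.*

*(ii) Fix $\theta<1$ and an index set $I$. On the set where $|u_j\cdot z|\le\theta|z|$ for all $j\in I$, the subvector $h_I$ satisfies*
$$|h_I(z)|\le C,\qquad|h_I(z)-h_I(z')|\le C|\hat z-\hat z'|,\qquad\|Dh_I(z)\|+|Dh_I(z)z|\le C/|z|.$$

*(iii) The matrices $H-\gamma I$ and $(\Sigma(z_i,z_j)-1/4)_{ij}$ have norm at most $C$.*

*Proof.* Write the two sigmoids in the kernel as mixtures of Gaussian distribution functions with variances $V$ and $V'$. The orthant probability and the density at zero of a bivariate Gaussian give
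$$\Sigma=\frac14+\frac{\mathbb E\arcsin q}{2\pi},\qquad\Theta=\frac14+\frac{\mathbb E\,\Upsilon(q)}{2\pi},\qquad\Upsilon(q)=\arcsin q+\frac q{\sqrt{1-q^2}}.\tag{7}$$
Here $q=e_V(z)\cdot e_{V'}(z')$ and $e_V(z)=z/\sqrt{V+|z|^2}$. The series $\Upsilon(q)=2q+\frac23q^3+\cdots$ is odd and has nonnegative coefficients.

(i) For $z'=z_i$ we have $\Upsilon(q)=\omega+\arctan\omega$, where
$$\omega=\frac a{\sqrt{(V+|w|^2)(1+V'/R^2)+V'a^2/R^2}}.$$
This gives the sign and the first bound. Deleting the factor $1+V'/R^2$ produces a number of size at most $R/\sqrt{V'}$, with relative error at most $V'/R^2$. Its expectation is $2\pi\kappa R\,T(a/R,|w|)$, and $\arctan$ is bounded. This proves the second estimate. With $a=tR$,
$$\nabla\tau_i=\frac R{2\pi\gamma}\,\mathbb E\Big[\Big(1+\frac1{1+\omega^2}\Big)\nabla\frac\omega R\Big].$$
On the stated set, $\omega\to\infty$ and $\nabla(\omega/R)$ converges, both uniformly for each $V,V'$. Dominated convergence applies.

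(ii) The function $\Upsilon$ is Lipschitz on $[-\theta,\theta]$, and $\|U\|\le B$. It therefore suffices to prove the corresponding bounds for $e_V$, with constants integrable in $V$. We have $|e_V|\le1$, $\|De_V(z)\|\le1/|z|$ and $|De_V(z)z|\le\sqrt V/|z|$. The unit vector along $(z,\sqrt V)$ is obtained from $\hat z$ by applying $\mathrm{diag}(I,\sqrt V)$ and normalizing. This operation is Lipschitz with constant $2\max(V^{1/2},V^{-1/2})$, and $e_V(z)$ consists of the first $d$ coordinates of the result.

(iii) By (7), each matrix has bounded diagonal and off-diagonal entries $\alpha\,u_i\cdot u_j+O((u_i\cdot u_j)^2)$, for some $0\le\alpha\le1/\pi$. The linear part is $\alpha(U^TU-I)$. The remainder is symmetric, with absolute row sums $O(B^2)$. ∎

Write $F_0=\phi+G$ with $\phi=F_0(0)$. By (7), $\phi\sim\mathcal N(0,I/(4d))$ is independent of $G$, whose coordinates have covariance $(\Sigma-1/4)/d$.

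**Lemma 3.** *With probability at least $1-\varepsilon^d$, we have $|\phi|+\sup|G|+\|G(Z)\|\le C$ and*
$$|G(z)-G(z')|\le C|\hat z-\hat z'|^{1/4}\ \text{ for all }z,z',\qquad\|DG(z)\|+|DG(z)z|\le C|z|^{-1/4}\ \text{ for }|z|\ge1.$$

*Proof.* Let $X(s)\in\mathbb R^d$ have i.i.d. centered Gaussian coordinate processes, indexed by a subset of the ball of radius $2$ in $\mathbb R^{4d}$. Suppose that $\mathbb E|X(s)|^2\le v^2$ and $\mathbb E|X(s)-X(s')|^2\le L|s-s'|$. Consider the process $e\cdot X(s)$ with $|e|=1$. Its covering number at scale $\rho v/\sqrt d$, for $\rho\le2$, is at most $(C/\rho)^d(1+CL/(v\rho)^2)^{4d}$. Dudley's bound and Gaussian concentration give
$$\mathbb P\Big(\sup|X|>Cv\sqrt{\log(2+L/v^2)}+vy\Big)\le e^{-dy^2/2}.\tag{8}$$

We have $\mathbb E|G(z)-G(z')|^2\le\mathbb E|\sigma(g\cdot z)-\sigma(g\cdot z')|$. The right side is the probability that $g\cdot z+\sqrt Vg_0$ and $g\cdot z'+\sqrt Vg_0$ have opposite signs. It equals $\pi^{-1}\mathbb E\angle((z,\sqrt V),(z',\sqrt V))$, which is at most $C|\hat z-\hat z'|$ by the proof of Lemma 2(ii).

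For each integer $k\ge0$, apply (8) with $v^2=C2^{-k}$ and $y=y_02^{k/4}$ to the following processes:

- $G(z)-G(z')$ on $|\hat z-\hat z'|\le2^{1-k}$, indexed by $(\hat z,\hat z')$, with $L=C$.
- $DG(z)e$ and $DG(z)z$ on $2^k\le|z|\le2^{k+1}$, $|e|=1$, indexed by $(2^{-k-1}z,e)$, with $L=C2^{4k}$.

In the second case, $L$ is admissible because $\sigma'$ and $\sigma''$ are bounded. The variances $\mathbb E[\sigma'(g\cdot z)^2(g\cdot e)^2]$ and $\mathbb E[\sigma'(g\cdot z)^2(g\cdot z)^2]$ are at most $C/|z|$, because $\sigma'$ decays exponentially.

Each supremum is then at most $C2^{-k/4}$. For large $y_0$, the failure probabilities sum to at most $\varepsilon^d/2$. Since $G(0)=0$, this also bounds $\sup|G|$. Finally, by Lemma 2(iii), $G(Z)$ is distributed as $d^{-1/2}$ times a standard Gaussian $d\times n$ matrix times a matrix of bounded norm. The usual Gaussian norm bounds control $G(Z)$ and $\phi$ with failure probability at most $\varepsilon^d/2$. ∎

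From now on we work on the event of Lemma 3.

**Lemma 4.** *(i) We have $F=m+G+Ah$, where, with $\lambda=R/(n+4\kappa R)$,*
$$m=\lambda\big(U\mathbf1+4\kappa\phi+O(\sqrt n/R)\big),\qquad A=\kappa^{-1}\big(U-m\mathbf1^T/R\big)+O(1/R).$$
*In particular, $|m|\le C\min(\sqrt R,R/\sqrt n)$ and $\|A\|\le C$.*

*(ii) Let $Q_i=G+\sum_{j\ne i}A_jh_j$, where the $A_j$ are the columns of $A$. Let $\beta_i=m+Q_i(z_i)$. Then $\beta_i=m+O(1)$ and*
$$F(z)=\tau_i(z)z_i+(1-\tau_i(z))\beta_i+Q_i(z)-Q_i(z_i).\tag{9}$$
*The last difference is $O(1)$ if $i$ is nearest to $z$. It is $O(h_i(z)^{-1/4})$ if $h_i(z)$ exceeds a large constant.*

*(iii) We have $|\beta_i-p_i|\le C$, $b_i\le C\sqrt R$ and $\mathrm{dist}(\beta_i,\mathbb Ru_i)=b_i+O(R^{-1/2})$.*

*Proof.* (i) Set $A=(Z-F_0(Z))K^{-1}$, $m=\phi+A\mathbf1/4$ and $Y=Z-G(Z)$. Then $F=m+G+Ah$, and interpolation gives $A=(Y-m\mathbf1^T)H^{-1}$. Multiplying by $\mathbf1$ yields
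$$m=\frac{YH^{-1}\mathbf1+4\phi}{4+\mathbf1^TH^{-1}\mathbf1}.$$
Now substitute $H^{-1}=(\kappa R)^{-1}(I+O(1/R))$ and $Y=RU+O(1)$.

(ii) The equation $F(z_i)=z_i$ says that $\gamma A_i=z_i-\beta_i$, which gives (9). If $i$ is nearest to $z$, then $Q_i(z)=O(1)$ by (5) and Lemmas 2(ii) and 3. This includes $z=z_i$.

If $h_i(z)$ is large, Lemma 2(i) gives $a\ge c\,h_i(z)(1+|w|)$ and $R\ge c\,h_i(z)$. Hence $i$ is nearest to $z$ and $|\hat z-\hat z_i|\le C/h_i(z)$. Apply Lemmas 2(ii) and 3 again.

(iii) The functions $F-F^{(i)}$ and $(z_i-p_i)(K^{-1}k)_i$ are kernel expansions that agree on all examples. Comparing their coefficients of $k_i$ gives $A_i=(K^{-1})_{ii}(z_i-p_i)$. By the Sherman–Morrison formula,
$$(K^{-1})_{ii}=(H^{-1})_{ii}-\frac{(H^{-1}\mathbf1)_i^2}{4+\mathbf1^TH^{-1}\mathbf1}=\frac1\gamma+O(R^{-2}),$$
because the numerator is $O(R^{-2}(1+n/R^2))$ and the denominator is at least $c(1+n/R)$. Thus $z_i-p_i$ equals $z_i-\beta_i$ times a scalar $1+O(1/R)$. The claims follow from $|\beta_i|\le C\sqrt R$. ∎

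### A.2 Main Statements

*Proof of Lemma 1.* The inequality $\sigma'(s)\ge1/4-s^2/16$ gives $b_*^2\ge4/3$. Jensen's inequality in $V'$ gives $P(1,0)\ge P(0,\sqrt{\mathbb EV})$, so $b_*^2\le\mathbb EV=\pi^2/3$.

The Busemann–Ball theorem states that if a random vector $X$ has an even log-concave density, then the reciprocal of the density of $v\cdot X$ at zero is a norm in $v$. Apply it to $X=(\xi,\xi',g_0)$ along the line $v=(y,1,b(y-1))$. It shows that
$$\varphi_b(y):=\frac1{\psi_b(1/y)}=\frac{P(1,0)}{\mathbb E\,(y^2V+V'+b^2(y-1)^2)^{-1/2}}$$
is convex on $(0,\infty)$. We have $\varphi_b(1)=1$. By the symmetry between $V$ and $V'$,
$$\varphi_b'(1)=\frac{\mathbb E[V(V+V')^{-3/2}]}{\mathbb E[(V+V')^{-1/2}]}=\frac12.$$
Hence $\varphi_b(y)\ge(1+y)/2$, and $\varphi_b$ is strictly increasing on $[1,\infty)$. Its slope at infinity is $P(0,b_*)/P(0,b)$.

If $b\le b_*$, convexity gives $\varphi_b(y)<y$ for all $y>1$, and we set $y_b=\infty$. If $b>b_*$, then $\varphi_b(y)-y$ changes sign exactly once on $(1,\infty)$, from negative to positive, at a point $y_b$. Put $t_b=1/y_b$. For each $y>1$, the value $\varphi_b(y)$ increases continuously and strictly to infinity with $b$. This gives the stated dependence of $t_b$ on $b$.

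It remains to prove convergence. Orbits of $\varphi_b$ in $[1,y_b)$ decrease to $1$. If $\varphi_b(y)<1$, then $y<1$, and convexity gives $(1+y')/2\le\varphi_b(y')\le1$ on $[y,1]$. That orbit therefore increases to $1$. So $\varphi_b(y)<y_b$ always implies convergence to $1$. ∎

*Proof of Proposition 1.* Write $\tau=\tau_i(z)$ and $F(z)=a'u_i+w'$ with $w'\perp u_i$. If $\tau\ge R^{-1/2}$, Lemma 4 gives
$$a'/R=\tau+O(R^{-1/2}),\qquad|w'|=b_i|1-\tau|+O(R^{-1/8}).$$
The claim follows from Lemma 2(i), since $T$ is Lipschitz.

If $\tau<R^{-1/2}$, then $\psi_{b_i}(\tau)\le CR^{-1/2}$ by (6). Let $j$ be nearest to $z$, so that $F(z)=\tau_j(z)z_j+O(\sqrt R)$. If $j=i$, then $a'\le C\sqrt R$. If $j\ne i$, the separation of $u_i$ and $u_j$ gives $|a'|\le C(|w'|+\sqrt R)$. In both cases $\tau_i(F(z))\le CR^{-1/2}$ by Lemma 2(i). ∎

## B Proofs for Sec 4.2

*Proof of Theorem 1.* **Jacobian.** Use the coordinates $z=tz_i+w$. On $\{|t-1|\le\frac12,\ |w|\le1\}$ we have $\partial_tQ_i=DQ_i(z)(z-w)/t$. By Lemmas 2(ii) and 3, the derivative of $Q_i$ in $(t,w)$ is $O(R^{-1/4})$ on this set.

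At $(1,0)$, we have $\nabla_w\tau_i=0$ by symmetry, and $\partial_t\tau_i\to\psi_0'(1)=1/2$. Differentiating (9) gives
$$DF(z_i)=\big(\tfrac12+o(1)\big)(u_i-\beta_i/R)u_i^T+o(1).$$
This proves (a).

**Local convergence.** Suppose that $b_i\le M$ for a fixed $M$. Give the coordinates the norm $|t|+|w|/(10(M+1))$. The vector $z_i-\beta_i$ has norm at most $1.1+o(1)$. By Lemma 2(i), $\tau_i$ is $0.6$-Lipschitz on a ball around $(1,0)$ whose radius depends only on $M$. By (9), $F$ is then $0.7$-Lipschitz on this ball and fixes its center, so the ball lies in $\mathcal B_i$. Lemma 4(ii) shows that $F$ maps $\{|\tau_i-1|\le\delta_0\}$ into the ball for some $\delta_0(M)>0$.

Fix $\varepsilon'>0$, and consider the compact set of $(t,b)\in[0,2]\times[0,M]$ with $\psi_b(t)\ge t_b+\varepsilon'$. By Lemma 1, it is covered by the open sets $\{|\psi_b^k(t)-1|<\delta_0/2\}$, $k\ge1$, and hence by finitely many of them. Applying Proposition 1 a bounded number of times gives, for large $R$,
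$$b_i\le M\ \text{ and }\ \psi_{b_i}(\tau_i(z))\ge t_{b_i}+\varepsilon'\quad\Longrightarrow\quad z\in\mathcal B_i.\tag{10}$$

**Cones.** Under the assumptions of (b), $|\beta_i|\le C$. Choose $\delta_1\in(0,1)$ so small that
$$\mu:=P(2\delta_1,b_*-\varepsilon/2)/P(1,0)>1.$$
Let $L$ be a large constant, and suppose that $L\le h_i(z)\le\delta_1\gamma$. By Lemma 4, $F(z)=a'u_i+w'$ with
$$a'=h_i(z)/\kappa+O(1)\in(0,2\delta_1R],\qquad|w'|\le b_*-\varepsilon/2.$$
Lemma 2(i) then gives
$$h_i(F(z))\ge\mu h_i(z)-C\ge\tfrac{1+\mu}2\,h_i(z).$$
So every orbit that starts with $h_i\ge L$ reaches $\tau_i\in[\delta_1,2]$. Since $t_{b_i}=0$, it converges to $z_i$ by (6) and (10). By (6) and Lemma 2(i), the set $\{h_i\ge L\}$ contains the stated cone when $\delta$ is small and $R$ is large.

**Needles.** Write $b=b_i\ge b_*+\varepsilon$. The map $\psi_b$ is $C\sqrt R$-Lipschitz, so
$$\psi_b(\tau_i(z))=\psi_b(T(t,|w|))+O(R^{-1/2}).\tag{11}$$
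For $t>0$ we have $\psi_b(t)\le\min\{T(t,0),\,Ct/(b|1-t|)\}$. Hence $\sup\psi_b\to1$ as $b\to\infty$, while also $t_b\to1$. The first implication in (c) is therefore vacuous when $b$ exceeds some $M(\varepsilon)$. For $b\le M$, it follows from (10) and (11).

For the second implication, let $\varepsilon'=\min(\varepsilon,t_{b_*+\varepsilon})$ and $t^\circ=t_b-\varepsilon'/2$. The gap $t^\circ-\psi_b(t^\circ)$ is positive and continuous in $b\ge b_*+\varepsilon$, and it tends to $1-\varepsilon'/2$ as $b\to\infty$. It is thus bounded below by a positive constant.

By Proposition 1 and the monotonicity of $\psi_b$, the map $F$ sends the closed set $\{\tau_i\le t^\circ\}$ into itself. This set does not contain $z_i$, so it is disjoint from $\mathcal B_i$. Hence $z\in\mathcal B_i$ implies $\tau_i(F(z))>t^\circ$, and the second implication follows from Proposition 1 and (11).

Finally, $z\in\mathcal B_i$ implies $\tau_i(z)>\varepsilon'/2$. By Lemma 2(i), $u_i\cdot z\ge cR(1+|w|)$, which is the bound on the angle. ∎

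## C Proofs for Sec 4.3

In the remaining proofs, $o(1)$ is understood in probability.

*Proof of Theorem 2.* With high probability, $\|U\|\le C$ and $\max_{j\ne l}|u_j\cdot u_l|=o(1)$, so the examples are regular. The overlaps $u_j\cdot u_l$, $j<l$, are pairwise independent. Chebyshev's inequality gives
$$|U\mathbf1|^2=n(1+o(1)),\qquad\operatorname{tr}\big[(UU^T)^2\big]=n+n^2/d+o(d).$$
Let primes denote quantities for the training set without example $i$, and put $S=U'U'^T$. Since $u_i$ is independent of $U'$, concentration on the sphere gives, simultaneously for all $i$,
$$u_i\cdot U'\mathbf1=o(\sqrt n),\qquad Su_i\cdot U'\mathbf1=o(\sqrt n),\tag{12}$$
$$\mathrm{dist}(Su_i,\mathbb Ru_i)^2=\frac{\operatorname{tr}(S^2)}d-\Big(\frac{\operatorname{tr}S}d\Big)^2+o(1)=\frac nd+o(1).$$
In particular, $|U'\mathbf1|^2=(n-1)(1+o(1))$.

By (7) and $\sum_{j\ne i}(u_j\cdot u_i)^4=o(1)$, the vector $(h_j(z_i))_{j\ne i}$ equals $U'^Tu_i/\pi+o(1)$. Apply Lemma 4(i) to $F^{(i)}$. The term $m'(u_i\cdot U'\mathbf1)/R$ is $o(1)$ by (12). Therefore
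$$p_i=\lambda'U'\mathbf1+4\kappa\lambda'\phi+G(z_i)+\frac{Su_i}{\pi\kappa}+o(1),\qquad\lambda'=\frac R{n-1+4\kappa R}.$$
This also holds for $n=1$, with empty sums equal to zero.

Given $U$, the vectors $\phi$ and $G(z_i)$ are independent isotropic Gaussians. Uniformly in $i$, their squared norms tend to $1/4$, and they are asymptotically orthogonal to each other and to $u_i$, $U'\mathbf1$ and $Su_i$. Since $(\pi\kappa)^{-2}=72/\pi$,
$$b_i^2=(1+o(1))\Big[\frac14+\frac{72}\pi\frac nd+\lambda'^2(n-1+4\kappa^2)\Big],\qquad|p_i|\le C(1+b_i).$$

If $n\to\infty$, the last term in brackets is asymptotic to $(\sqrt n/R+4\kappa/\sqrt n)^{-2}$. Along any subsequence on which $R^2/n=r^2/(nd)$ converges in $[0,\infty]$, this term has the same limit. Hence $b_i\to b$. If $n$ is fixed, the term tends to $\frac14+\frac{9\pi}2(n-1)$. Theorem 1 and the bounds on $b_*$ now give (a), (b) and the claim for fixed $n$.

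The cue in (c) has coordinates $t\to1$ and $|w|\to s$. By Lemma 1, $\psi_b(T(1,s))-t_b$ has the sign of $T(1,s)-t_b$, so Theorem 1(c) applies. The behavior of $s_b$ follows from that of $t_b$, because $T(1,s)$ decreases strictly from $1$ to $0$. ∎

## D Proofs for Sec 4.4

*Proof of Theorem 3.* Here $n\to\infty$, $R/n\to0$ and $U^TU=I+o(1)$. Assume the margin condition. By Theorem 2(a), it suffices to show that the orbit enters the truncated cone around $u_i$. We may assume that it starts outside this cone. Then all $|u_j\cdot v|$ are bounded away from $1$, so $h(Rv)$ is bounded.

**A reference orbit.** Let $\Pi=I-\mathbf1\mathbf1^T/n$. Lemma 4(i) gives $m=\bar z+o(R/\sqrt n)$, and hence $A=\kappa^{-1}U\Pi+o(1)$. Define $\zeta^0=Rv$ and
$$a^{k+1}=\kappa^{-1}\Pi h(\zeta^k),\qquad\zeta^{k+1}=\bar z+Ua^{k+1}+G(\zeta^k).$$
For $|z|\le M$, we have $1-q^2\ge V/(V+M^2)$ in (7). So $h$ is bounded and Lipschitz on bounded sets, uniformly in $d$, $n$ and $R$. By induction and Lemma 3, for each fixed $k\ge1$, the point $\zeta^k$ is bounded and $F^k(Rv)=\zeta^k+o(1)$.

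Condition on $U$ and $v$. The point $\zeta^k$ depends on $G$ only through $G(\zeta^0),\dots,G(\zeta^{k-1})$. We apply Gram–Schmidt to the successive evaluations and condition at each step. This gives
$$G(\zeta^k)=\sum_{l\le k}\theta_{kl}\,g^l,\qquad\sum_l\theta_{kl}^2=\Sigma(\zeta^k,\zeta^k)-\tfrac14\le\tfrac14,$$
where the $g^l\sim\mathcal N(0,I/d)$ are independent. These vectors are asymptotically orthonormal, and $U^Tg^l=o(1)$ because $n/d\to0$. Since $\mathbf1^Ta^k=0$, it follows for $k\ge1$ that
$$U^T\zeta^k=\tfrac Rn\mathbf1+a^k+o(1),\qquad|\zeta^k|^2=|a^k|^2+s_k^2+o(1),\tag{13}$$
for random numbers $s_k\ge0$ with $s_k^2\le\nu+1/4<b_*^2$.

**The limiting recursion.** For $|a|\le\ell$, put
$$\chi(a,\ell)=\frac1{2\pi}\mathbb E\,\Upsilon\Big(\frac a{\sqrt{V+\ell^2}}\Big)=\frac{aP(0,\ell)}\pi+\chi_1(a,\ell).$$
On bounded sets, $|\nabla\chi_1|\le Ca^2$ and $h_j(z)=\chi(u_j\cdot z,|z|)+O(|u_j\cdot z|/R^2)$.

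Insert (13) into the definition of $a^{k+1}$. In the linear part, $\Pi$ removes the shift $\frac Rn\mathbf1$. In the part $\chi_1$, the shift costs $o(1)$, since $R/n\to0$ and $|\nabla\chi_1|\le Ca^2$. The entries $\chi_1(a_j^k,\ell)$ have bounded absolute sum, so $\Pi$ changes their vector by $O(n^{-1/2})$. Thus, up to $o(1)$,
$$a_j^{k+1}=\kappa^{-1}\chi(a_j^k,\ell_k),\qquad\ell_k^2=|a^k|^2+s_k^2.\tag{14}$$
This recursion is Lipschitz on bounded sets. For any fixed number of steps, we may therefore replace $a^k$ by the exact solution of (14) with the same $a^1$ and the same $s_k$.

By (7), $h_j(Rv)$ is an odd function of $u_j\cdot v$ with derivative at least $1/\pi-o(1)$. The projection $\Pi$ shifts each entry by $O(n^{-1/2})$. The margin condition thus gives constants $c,D>0$ and $\theta<1$ such that
$$a_i^1\ge c,\qquad|a^1|\le Da_i^1,\qquad|a_j^1|\le\theta a_i^1\quad(j\ne i).$$

**The largest coordinate wins.** The ratio $\chi(a,\ell)/a$ increases with $|a|$. Hence the ratios $|a_j^k|/a_i^k$ do not increase, and the last two bounds hold for all $k$.

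We have $P(0,\ell)\ge P(0,b_*)\min(1,b_*/\ell)$ and $\ell_k\le b_*+Da_i^k$. The linear part of $\chi$ therefore gives
$$a_i^{k+1}\ge\frac{2b_*a_i^k}{b_*+Da_i^k}\ge\min(a_i^k,\,b_*/D).$$
So $a_i^k\ge c$ and $1+\ell_k\le Ca_i^k$ for all $k$. The cubic term of $\Upsilon$ now gives $\chi_1(a_i^k,\ell_k)\ge c$, while the linear part of $\chi(a_i^k,\ell_k)$ is at most $1/\pi$.

For $j\ne i$, the power series gives $\chi_1(a_j^k,\ell_k)/a_j^k\le\theta^2\chi_1(a_i^k,\ell_k)/a_i^k$. Each ratio $|a_j^k|/a_i^k$ therefore shrinks by a fixed factor at every step. Since $|a_j^k|\le\theta\ell_k$, we also have
$$|a_j^{k+1}|\le C|a_j^k|/\ell_k\le C|a_j^k|/a_i^k.$$
Hence $\sum_{j\ne i}(a_j^k)^2\to0$ geometrically.

After a bounded number of steps, $\ell_k^2-(a_i^k)^2\le\tilde b^2$ for a constant $\tilde b<b_*$. The inequality $\Upsilon(q)\ge q/\sqrt{1-q^2}$ for $q\ge0$ then gives
$$a_i^{k+1}\ge\frac{P(0,\tilde b)}{P(0,b_*)}\,a_i^k.$$
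So $a_i^k$ grows geometrically, while $\zeta^k=a_i^ku_i+O(1)$ with a constant independent of $k$. After a bounded number of steps, $\zeta^k$ and $F^k(Rv)$ both lie in the truncated cone. ∎

## E Proofs for Sec 4.5

*Proof of Theorem 4.* By Lemma 4(i) and the estimates in Appendix C,
$$|m|\sim\lambda\sqrt n\to\infty,\qquad m=\lambda U\mathbf1+o(|m|),\qquad\max_j|u_j\cdot m|=o(|m|).$$
Put $\mathcal M(z)=\max_l|h_l(z)|$, which is at most $CR$. If $j$ is nearest to $z$, Lemma 4(ii) gives
$$F(z)=\tau_j(z)z_j+(1-\tau_j(z))m+O(1).\tag{15}$$

Suppose that $|\tau_j(z)-1|\ge\varepsilon$. For every $l\ne j$, the vectors $u_j$, $u_l$ and $m/|m|$ are asymptotically orthonormal. So $F(z)$ has distance at least $\varepsilon|m|/2$ from the span of $u_j$ and $u_l$, and hence from every axis. Also $|F(z)|\le C(\mathcal M(z)+|m|)$. Lemma 2(i) gives
$$\mathcal M(F(z))\le\frac C\varepsilon\Big(1+\frac{\mathcal M(z)}{|m|}\Big).$$
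The right side is $o(R)$, so all similarities at $F(z)$ are $o(1)$. Taking $\varepsilon<1/2$ without loss of generality, we can repeat the argument at every later step. Since $|m|\to\infty$, the orbit reaches $\{\mathcal M\le C_1\}$ for a constant $C_1$. By (15), this set is mapped into the closed ball around $m$ of some constant radius $C_2$.

On that ball, $\max_l|u_l\cdot z|=o(|z|)$. Hence $\mathcal M=o(1)$ there, and $F$ maps the ball into itself. Lemmas 2(ii) and 3 give $\|DF\|=O(|m|^{-1/4})$ on the ball. So it contains a unique fixed point $z^*$, which attracts the whole ball and hence every orbit considered above.

The formula for $z^*$ follows from $\lambda U\mathbf1=n\bar z/(n+4\kappa R)$. Since $|z^*|=O(\sqrt R)$, this point is not an example.

Finally, let $|z|=R$ and $|z-z_j|\ge\varepsilon$, and write $z=tz_j+w$ with $w\perp u_j$. Either $t\le0$, or else $0<t\le1$ and $|w|\ge\varepsilon/\sqrt2$. In both cases $\tau_j(z)\le T(1,\varepsilon/\sqrt2)+o(1)$, which is bounded away from $1$. The preceding argument applies with a smaller $\varepsilon$. ∎
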